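# Faster Likelihood Gradients for Semi-Supervised Learning with Multiple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing likelihood gradients in the multi-component Gaussian MRF model of Viswanathan, Sachdeva, Ravi and Tomkins. For graphs with $m$ edges in total, their algorithm estimates the trace terms of the gradient to relative error $\epsilon$ in time $\tilde O(m\epsilon^{-2})$. Later trace estimators still use about $1/\epsilon$ Laplacian solves.

We estimate all the trace terms at once in time $\tilde O(m+\sqrt m\,\epsilon^{-2})$, without bias up to machine accuracy. The root-mean-square Euclidean error of the weighted trace terms is at most $\epsilon$ times their sum. The time is nearly linear for every $\epsilon\ge m^{-1/4}$ and any number of components. For all components carrying at least a fraction $p\ge m^{-1/2}$ of the sum, we obtain relative error $\epsilon$ in time $\tilde O(m+(m/p)^{2/3}\epsilon^{-2})$. These bounds hide polylogarithmic factors, including in the norm of the covariance matrix.

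Under the $k$-Cycle Hypothesis, when components may include diagonal terms, no such polynomial saving in $m$ is possible for relative error on every component.

## 1 Introduction

Graph based semi-supervised learning predicts labels for many examples from a few labeled ones, called seeds, using a graph of similarities. In the Gaussian Markov random field (MRF) approach [2], the Laplacian of this graph is the precision matrix of the labels.

Often several graphs are available, and their relative importance is unknown. Viswanathan, Sachdeva, Ravi and Tomkins [1] take the precision matrix to be proportional to $L=\sum_{i=1}^k\alpha_iL_i$, and learn the weights $\alpha_i$ by gradient ascent on the likelihood. Each partial derivative has a data term, which is cheap, and a trace term $t_i$, which is expensive. Their main theorem [1, Theorem 4.5] estimates every $t_i$ without bias and to relative error $\epsilon$ in time $\tilde O(m\epsilon^{-2})$, where $m$ is the total number of edges.

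In that algorithm, and in those obtained from later trace estimators, every additional random probe costs a solve on the whole graph. We show that polynomially many probes can share one nearly-linear time computation.

### 1.1 Our Contributions

Let $S$ be the seed set. Write $\theta_i=\alpha_it_i$ for the trace term of the derivative with respect to $\log\alpha_i$, and let $d=\sum_i\theta_i$. We always have $d\le|S|$. We call $\theta_i/d$ the *share* of component $i$. Our estimators are unbiased up to machine accuracy, and their errors are measured in root mean square.

1. **The whole gradient.** We estimate the vector $\theta$ to Euclidean error $\epsilon d$ in time $\tilde O(m+\min\{\sqrt m,|S|^2\}\epsilon^{-2})$, for any $k$ (Theorem 4.3(a)).
2. **Relative error.** For $p\ge m^{-1/2}$, we estimate every $t_i$ of share at least $p$ to relative error $\epsilon$ in time $\tilde O(m+\min\{\sqrt m/p^2,(m/p)^{2/3}\}\epsilon^{-2})$ (Theorem 4.3(b)).
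3. **A restriction is needed.** Under the $k$-Cycle Hypothesis, relative error on all components cannot be obtained in time $\tilde O(m+m^{1-c}\,\mathrm{poly}(k/\epsilon))$ for any $c>0$ (Theorem 5.1). The hard instances use Laplacians with non-uniform diagonal terms, which our algorithms also allow.

| Method | Time, up to logarithms | Error |
|---|---|---|
| Viswanathan et al. [1] | $m\epsilon^{-2}$ | relative, all components |
| Hutch++ [3] on each component | $km\epsilon^{-1}$ for the solves | relative, all components |
| Two solves per seed | $m\lvert S\rvert$ | machine accuracy |
| Theorem 4.3(a) | $m+\sqrt m\,\epsilon^{-2}$ | $\epsilon d$ in Euclidean norm |
| Theorem 4.3(b) | $m+\min\{\sqrt m/p^2,(m/p)^{2/3}\}\epsilon^{-2}$ | relative, shares at least $p$ |

For example, take components of constant share, $\epsilon=m^{-1/4}$ and $|S|\ge m^{1/4}$. The algorithm of [1] takes time $m^{3/2}$, the best of the first three rows is $m^{5/4}$, and our time is $\tilde O(m)$.

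Our logarithmic factors are larger than those of [1], so we gain nothing for constant $\epsilon$. The term $\sqrt m\,\epsilon^{-2}$ is below $m/\epsilon$ only when $\epsilon>m^{-1/2}$. We make no claims about practical performance.

The main idea is to solve the linear systems on small random minors of the graph. A minor with $m/K$ edges supports $K$ solves in time $\tilde O(m)$. It retains few of the edges, but it still assigns a potential to every original vertex. We show that these potentials are unbiased, and that their error has only $\tilde O(K)$ times the energy of the true potentials, measured in the original graph. Multiplying the potential differences from two independent minors gives an unbiased estimate of the energy on each edge. Most of the noise cancels when we sum over the edges.

### 1.2 Related Works

Hutch++ [3] estimates the trace of one positive semidefinite (PSD) matrix with $O(1/\epsilon)$ matrix-vector products, which is essentially optimal for general PSD matrices. Refinements and versions for diagonals appear in [4, 5]. We use the deflation idea of [3] in one step. Faster Laplacian solvers [6] change only the logarithmic factors in these approaches.

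The closest work to ours is that of Li and Schild [7]. They construct minors that preserve the inverse Laplacian on a prescribed subspace, in time independent of the accuracy. This gives $q$ effective resistances in time $m^{1+o(1)}+\tilde O(q\epsilon^{-2})$. The construction in Section 4.1 is theirs, including the edge splitting, the spanning tree martingale and the use of localization [8]. We add a second-moment bound in which one argument may lie outside the prescribed subspace, and an estimator that uses it to recover the energy of edges that the minor has lost.

Resistance estimates [7, 11, 15] do not directly give our result. The quantity $\theta_i$ is a difference of two weighted sums of resistances, and each sum can be far larger than $d$. Differentiating a scalar estimate numerically requires a separate computation for each component.

Recent work on scalar quantities includes Laplacian determinants [9, 10] and multilevel estimation of the Kirchhoff index [13]. Random spanning forests have been used for unbiased graph smoothing in [12].

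## 2 Semi-Supervised Learning

**Preliminaries: Graphs and Matrices.** Our graphs have vertex set $V\cup\{0\}$, where $|V|=n$ and $0$ is a ground vertex. Parallel edges are allowed. For an edge $e=uv$ of weight $w_e$, let $a_e=\sqrt{w_e}(\mathbf 1_u-\mathbf 1_v)\in\mathbb R^V$, with $\mathbf 1_0=0$. The Laplacian is $A=\sum_ea_ea_e^\top$. Edges to the ground represent nonnegative diagonal terms, such as the multiple of the identity added in [1].

For a connected graph, let $M=A^{-1}$ and $P_{ef}=a_e^\top Ma_f$. The leverage scores $\tau_e=P_{ee}$ lie in $[0,1]$ and sum to $n$. For a matrix $Y$ with rows indexed by $V$, write $\|Y\|_M^2=\mathrm{Tr}(Y^\top MY)$. Given such a matrix $U$, the *energy* of $e$ is $\phi_e=\|U^\top Ma_e\|^2$. The energies sum to $\|U\|_M^2$.

**Gaussian Random Field Model.** We are given Laplacians $L_1,\dots,L_k$ with $m$ edges in total, and weights $\alpha_i>0$ such that $L=\sum_i\alpha_iL_i$ is positive definite. In particular $m\ge n$. A fixed regularizer counts as one of the components.

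Let $\Pi_S$ restrict a vector to the nonempty seed set $S$. Put $I_S=\Pi_S^\top\Pi_S$, $L_S=L+I_S$ and $\Sigma=I+\Pi_SL^{-1}\Pi_S^\top$. For observed labels $\hat y$, the objective of [1] is $\mathcal L=\log\det\Sigma^{-1}-\mu_0\hat y^\top\Sigma^{-1}\hat y$. By [1, Lemma 4.1] and the Woodbury identity,
$$\frac{\partial\mathcal L}{\partial\alpha_i}=t_i-\mu_0f^\top L_if,\qquad f=L_S^{-1}\Pi_S^\top\hat y,\qquad t_i=\mathrm{Tr}\big(L_i(L^{-1}-L_S^{-1})\big).$$
One solve gives all the data terms $f^\top L_if$. It remains to estimate $\theta_i=\alpha_it_i$. Note that $d=\sum_i\theta_i=\mathrm{Tr}(I_SL_S^{-1})\le|S|$.

**Conventions on Accuracy.** We count real arithmetic operations. We are given a bound $\kappa\ge\max\{2,\|L^{-1}\|\}$, for example from the regularizer, and a machine accuracy $\delta\le p\epsilon/4$. Take $p=1$ when no share is specified.

Let $\ell=\log(m\kappa/\delta)$, and let $\eta=e^{-C\ell}$ for a large constant $C$. The notation $\tilde O$ hides powers of $\ell$. "With high probability" means with probability at least $1-\eta$.

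An algorithm computes a random vector $\hat\theta$ *to machine accuracy* if its output can be coupled with $\hat\theta$ so that their $\ell_1$ distance is at most $\delta d$ with probability at least $1-\delta$.

**Tools.** We use the following known results. The algorithms in (i)–(iii) succeed with high probability.

**Theorem 2.1.** *Consider a connected graph with $m'=O(m)$ edges, and a matrix $U$ with $O(m)$ nonzero entries.*

*(i) [14] In time $\tilde O(m')$ we can construct and apply a symmetric linear operator $\tilde M$ with $(1-\eta)M\preceq\tilde M\preceq(1+\eta)M$.*

*(ii) [15] Random projections give, in time $\tilde O(m)$, estimates of all $\tau_e$ and $M_{vv}$ within a factor $1.1$, and numbers $\hat\phi_e$ within a factor $2$ of $\phi_e+\|U\|_M^2/m'$.*

*(iii) [7; 9, proof of Lemma 4.3] For a set $Z_0$ of edges, let $\rho_g=\sum_{f\in Z_0\setminus\{g\}}|P_{gf}|$. In time $\tilde O(m)$ we can find $Z\subseteq Z_0$ that contains every $g\in Z_0$ with $\rho_g\le1/400$ and none with $\rho_g>1/20$.*

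*(iv) [8, Theorem 1.5] $\sum_{e,f}|P_{ef}|=O(m'\ell^2)$.*

*(v) A spanning tree drawn with probability proportional to the product of its weights contains $e$ with probability $\tau_e$ (Kirchhoff). It can be sampled to total variation error $\eta$ in time $\tilde O(m)$ [16, Theorem 2].*

Part (iii) follows by thresholding the factor-3 estimates of [9] at $1/100$. The slack in (ii) and (iii) absorbs the solver error for any edge weights, because
$$|x^\top(\tilde M-M)y|\le\eta\|x\|_M\|y\|_M.\tag{1}$$

We analyze an *ideal process*. In it, trees are sampled exactly, and any output of (i)–(iii) that violates its guarantee is replaced by one that satisfies it. We compare it with the actual algorithm in the proof of Theorem 4.3.

## 3 Multiple Components and Electrical Energy

We first express each $\theta_i$ through the energy that the seeds induce on component $i$. For $\sigma\in[0,1]$, define
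$$M(\sigma)=(L+\sigma I_S)^{-1},\qquad \vartheta_i(\sigma)=\alpha_i\mathrm{Tr}\big(L_iM(\sigma)I_SM(\sigma)\big),\qquad X(\sigma)=\mathrm{Tr}(I_SM(\sigma)).$$

**Lemma 3.1.** *In time $\tilde O(1)$ we can compute $O(\ell^2)$ nodes $\sigma_j\in(0,1)$ and weights $\omega_j>0$ such that*
$$\Big|\sum_j\omega_j\vartheta_i(\sigma_j)-\theta_i\Big|\le\eta\theta_i\quad\text{for all } i,\qquad\sum_j\omega_jX(\sigma_j)=O(\ell)\,d.$$

*Proof.* Diagonalize $L^{-1/2}I_SL^{-1/2}=\sum_l\nu_lv_lv_l^\top$, where $0\le\nu_l\le\kappa$. Let $c_{il}=\alpha_iv_l^\top L^{-1/2}L_iL^{-1/2}v_l\ge0$. Then
$$\vartheta_i(\sigma)=\sum_l\frac{c_{il}\nu_l}{(1+\sigma\nu_l)^2},\qquad\theta_i=\sum_l\frac{c_{il}\nu_l}{1+\nu_l}=\int_0^1\vartheta_i(\sigma)\,d\sigma.$$
So it suffices to integrate $(1+\sigma\nu)^{-2}$ to relative error $\eta$ for all $\nu\in[0,\kappa]$.

Let $J=\lceil\log_2\kappa\rceil$. Divide $[0,1]$ into $[0,2^{-J}]$ and $J$ intervals of the form $[a,2a]$. After rescaling any of these intervals to $[-1,1]$, the integrand is a constant times $(1+\lambda x)^{-2}$ with $0\le\lambda\le1/3$. This function is at least $9/16$, and it is within $O(q9^{-q})$ of its Taylor polynomial of degree $2q-1$. The $q$-point Gauss rule has positive weights and is exact on that polynomial. Thus $q=O(\ell)$ nodes per interval suffice.

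For the second bound, we have $X(\sigma)=\sum_l\nu_l/(1+\sigma\nu_l)$ and $X(1)=d$. Hence $X(\sigma)\le d/\sigma$ and $X(\sigma)\le(1+\kappa)d$. The weights in each interval sum to its length. Each interval $[a,2a]$ therefore contributes at most $d$, and the first interval at most $2d$. ∎

## 4 Efficient Estimation of the Gradient

Fix one node $\sigma$ and drop it from the notation. Let $G$ be the graph with Laplacian $A=L+\sigma I_S$, which has at most $2m$ edges. Let $E_i$ be the edges of component $i$, and let $A_i=\alpha_iL_i$. Our goal is to estimate every $\vartheta_i=\mathrm{Tr}(A_iMI_SM)$, with error small compared to $X=\mathrm{Tr}(I_SM)$.

### 4.1 Approximating the Inverse by a Random Minor

Let $H$ be a connected graph obtained from $G$ by deleting, contracting and reweighting edges. Define the $V\times V$ matrix $M_H$ by letting $(M_H)_{uv}$ be the entry of the inverse Laplacian of $H$ at the images of $u$ and $v$. This entry is zero if either image is the ground.

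In the following lemma, the algorithm knows $U$ but does not know $Y$.

**Lemma 4.1.** *There is an integer $\Lambda=O(\ell^3)$ with the following property. Given $U$ with $O(m)$ nonzero entries and $N\ge\Lambda$, the ideal process produces in time $\tilde O(m)$ a minor $H$ that has at most $N$ edges with high probability, and satisfies $\mathbf EM_H=M$. Moreover, with $\beta=\Lambda\|U\|_M^2/N$, every fixed matrix $Y$ satisfies*
$$\mathbf E\|Y^\top(M_H-M)U\|_F^2\le\beta\|Y\|_M^2.\tag{2}$$
*If $Y$ has the same shape as $U$, then also*
$$\mathbf E\big[\mathrm{Tr}(Y^\top(M_H-M)U)^2\big]\le\beta\|Y\|_M^2.\tag{3}$$

*Proof.* We run $T=O(\ell^3)$ rounds of the reduction of [7]. When vertices merge, we add the corresponding rows of $U$, and likewise of $Y$. Rows merged into the ground are dropped, and new vertices get zero rows.

A round does nothing if the current number $m'$ of edges is at most $N$. Otherwise it proceeds as follows, with $\gamma=c/\ell^2$ for a small constant $c$.

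1. Select the $\lceil m'/2\rceil$ edges with the smallest $\hat\phi_e$.
2. If a selected edge has estimated leverage above $1/2$, split it into two parallel edges of weight $w_e/2$. Otherwise split it into a path of two edges of weight $2w_e$. Mark one of the two halves.
3. Put each marked edge in $Z_0$ independently with probability $\gamma$. Obtain $Z$ from Theorem 2.1(iii) in the split graph.
4. Sample a spanning tree of the split graph. Contract the edges of $Z$ that are in the tree, and delete the other edges of $Z$.
5. Undo the splits that do not involve $Z$. Discard loops and pendant subdivision vertices.

Steps 2 and 5 do not change the inverse Laplacian on the old vertices. Let $M'$ be the inverse Laplacian of the split graph, and let $P$ and $\tau$ refer to that graph.

*Marked edges.* A parallel half of an edge with leverage $\tau_0$ has leverage $\tau_0/2$. A series half has leverage $(1+\tau_0)/2$. The estimates have additive error at most $0.1$, so every marked edge has $\tau_g\in[1/5,4/5]$.

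We have $\sum_e\hat\phi_e\le4\|U\|_{M'}^2$. A selected edge therefore has $\hat\phi_e\le8\|U\|_{M'}^2/m'$, and its energy is at most twice that. Each half receives half of the energy, so
$$\|U^\top M'a_g\|^2\le8\|U\|_{M'}^2/m'\qquad(g\in Z).\tag{4}$$

*Size.* By Theorem 2.1(iv) and Markov's inequality,
$$\mathbf E|Z|\ge\gamma m'/2-400\gamma^2\cdot O(m'\ell^2)\ge\gamma m'/4.$$
Contracting a parallel half, or deleting a series half, removes the original edge. The other outcomes only reweight it. Each $g\in Z$ thus removes an edge with probability at least $1/5$.

So an active round multiplies the expected number of edges by at most $1-\gamma/20$. More than $N$ edges remain after $T$ rounds with probability at most $2m(1-\gamma/20)^T$. This is at most $\eta$ for a suitable $T=O(\ell^3)$.

*Stability within a round.* Reveal the outcomes on $Z$ one edge at a time. Let $M'_F$ be the inverse after the outcomes on $F\subseteq Z$ have been applied, and let $a_F$ be the matrix with columns $a_f$, $f\in F$. Then
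$$M'_F=M'-M'a_F(P_{FF}-D_F)^{-1}a_F^\top M',$$
where $D_F$ is diagonal, with $1$ for deleted edges and $0$ for contracted edges. This is the Woodbury identity, with contraction taken as the limit of infinite weight. The limit is valid because $P_{FF}-D_F$ is invertible: its diagonal entries have magnitude at least $1/5$, and its absolute off-diagonal row sums are at most $1/20$.

Let $\bar P$ be the entrywise absolute value of $P_{ZZ}$, with its diagonal set to zero. Let $\Gamma=\sum_{j\ge1}(5\bar P)^j$. This matrix is symmetric and nonnegative, with row sums at most $1/3$. Hence $\|I+\Gamma\|\le4/3$.

Suppose $g$ is revealed just after $F$, and put $v_g=M'_Fa_g$. Expanding $(P_{FF}-D_F)^{-1}$ in a Neumann series around its diagonal gives
$$v_g=M'a_g-\sum_{f\in F}c_{gf}M'a_f,\qquad|c_{gf}|\le\Gamma_{gf}.$$
This has three consequences, whatever the outcomes are.

First, the current leverage $\tau=a_g^\top v_g$ differs from $\tau_g$ by at most $1/60$, so it lies in $[1/6,5/6]$. Second, by (4),
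$$\|U^\top v_g\|^2\le\tfrac{16}{9}\cdot8\|U\|_{M'}^2/m'.\tag{5}$$
Third, we have $\|Y^\top v_g\|\le\sum_f(I+\Gamma)_{gf}\|Y^\top M'a_f\|$, and so
$$\sum_{g\in Z}\|Y^\top v_g\|^2\le\tfrac{16}{9}\sum_{f\in Z}\|Y^\top M'a_f\|^2\le\tfrac{16}{9}\|Y\|_{M'}^2.\tag{6}$$

*Variance.* Given the earlier outcomes, the rest of the tree is a random spanning tree of the current minor. So $g$ is contracted with probability $\tau$. The inverse changes by $\xi_gv_gv_g^\top$, where $\xi_g=-1/\tau$ on contraction and $\xi_g=1/(1-\tau)$ on deletion.

Conditionally, $\xi_g$ has mean zero and second moment $1/(\tau(1-\tau))\le36/5$. The inverse is therefore a martingale, and $\mathbf EM_H=M$.

Define
$$Q=\mathbf E\sum_g\xi_g^2\|Y^\top v_g\|^2\|U^\top v_g\|^2,$$
where the sum runs over all rounds. Martingale increments are orthogonal, so the left side of (2) equals $Q$. By Cauchy–Schwarz, the left side of (3) is at most $Q$.

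The squared norms of $Y$ and $U$ with respect to the current inverse are also martingales. Their increments are $\xi_g\|Y^\top v_g\|^2$ and $\xi_g\|U^\top v_g\|^2$. Hence $Q$ is exactly the expected increase in their product.

By (5) and (6), one round increases this product in conditional expectation by a fraction of at most $\frac{36}{5}(\frac{16}{9})^2\frac{8}{m'}\le\frac{200}{N}$. Taking $\Lambda=400T\le N$, we get
$$Q\le\big((1+200/N)^T-1\big)\|Y\|_M^2\|U\|_M^2\le\frac{\Lambda}{N}\|Y\|_M^2\|U\|_M^2.\qquad∎$$

### 4.2 Approximating the Gradients

Algorithm 1 solves $O(K)$ systems on minors with about $m/K$ edges. Evaluating every solution on every original edge would cost $mK$. Each edge therefore reads only a constant number of the solutions, chosen at random.

**Deflating the trace.** As in Hutch++, we treat a subspace $W$ of dimension $O(K)$ separately. Let $\tilde B$ be an $s\times s$ PSD matrix with $s>2K+3$, and let $\Omega$ be a standard Gaussian matrix with $2K+3$ columns. Let $R$ project onto the orthogonal complement of the range of $\tilde B\Omega$. Then [17, proof of Theorem 10.5] gives
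$$\mathbf E\|R\tilde B\|_F^2\le2\sum_{j>K+1}\lambda_j(\tilde B)^2\le2(\mathrm{Tr}\tilde B)^2/K,\tag{7}$$
where the eigenvalues are in decreasing order.

---

**Algorithm 1** Estimating the energies $\{\vartheta_i\}$

**Input:** the graph $G$, edge classes $E_i$, seeds $S$, and an integer $1\le K\le2m^{1/3}$.

1. If $|S|\le K$, let $U=\Pi_S^\top$ and $s=|S|$. Otherwise draw $s=\lceil m/K^2\rceil$ seeds independently, with probabilities $q_v$ proportional to the estimates of $M_{vv}$. Give $U$ one column $\mathbf 1_v/\sqrt{sq_v}$ for each draw.
2. Replace each edge $e$ by $\lceil m\hat\phi_e/\sum_f\hat\phi_f\rceil$ parallel copies that share its weight equally and keep its class.
3. Draw independent minors $H_0,H_1,H_2$ from Lemma 4.1, with $N=\max\{\Lambda,\lceil m/K\rceil\}$. Write $M_c=M_{H_c}$, and let $\tilde M_c$ be its approximation from Theorem 2.1(i).
4. If $s\le2K+3$, let $W=\mathbb R^s$. Otherwise let $W$ be the range of $\tilde B\Omega$, where $\tilde B=U^\top\tilde M_0U$. Let $h=\dim W$, and let $R$ project onto $W^\perp$.
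5. Draw a uniformly random orthonormal basis $u_1,\dots,u_h$ of $W$, and independent Gaussians $z_1,\dots,z_K\sim\mathcal N(0,R)$. For each of these probes $z$, solve for the demand $Uz$ on $H_1$ and on $H_2$.
6. For each edge $e$, independently draw uniform indices $j(e)\in[h]$ and $j'(e)\in[K]$. With $x_e=U^\top M_1a_e$ and $y_e=U^\top M_2a_e$, return
$$\hat\vartheta_i=\sum_{e\in E_i}\Big[h\,\langle x_e,u_{j(e)}\rangle\langle y_e,u_{j(e)}\rangle+\langle x_e,z_{j'(e)}\rangle\langle y_e,z_{j'(e)}\rangle\Big].$$

---

The first term is omitted if $h=0$. The vectors $x_e$ and $y_e$ are never formed. Each inner product is $\sqrt{w_e}$ times the difference of two potentials stored in step 5. In the ideal process, the solves in step 5 are exact.

**Lemma 4.2.** *Algorithm 1 takes time $\tilde O(m)$ with high probability. In the ideal process, $\mathbf E\hat\vartheta_i=\vartheta_i$ for all $i$, and*
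$$\sum_i\mathrm{Var}\,\hat\vartheta_i=O\Big(\frac1{K^2}+\frac{\Lambda^2K^2}{m}\Big)X^2,\qquad\mathrm{Var}\,\hat\vartheta_i=O\Big(\frac{\vartheta_i^2}{K}+\frac{\Lambda^2K^2}{m}X^2\Big).$$
*If $|S|\le K$, the term $1/K^2$ may be omitted.*

*Proof.* Step 2 leaves at most $3m$ edges and does not change $A$ or any $A_i$, so the minors may be drawn from the unsplit graph. The $O(K)$ solves cost $\tilde O(K(N+s))$. The dense linear algebra costs $O(sK^2)$, and step 6 costs $O(m)$. The total is $\tilde O(m)$.

Put $X_U=\|U\|_M^2$, and define the $s\times s$ matrices
$$B=U^\top MU,\qquad B_i=U^\top MA_iMU,\qquad C_i=U^\top M_1A_iM_2U=\sum_{e\in E_i}x_ey_e^\top.$$
The $B_i$ are PSD, and $\sum_iB_i\preceq B$.

We average $\hat\vartheta_i$ successively over the indices, the probes, the minors $H_1,H_2$, and the seeds. The resulting conditional means are
$$\mathrm{Tr}((I-R)C_i)+\frac1K\sum_jz_j^\top C_iz_j,\qquad\mathrm{Tr}\,C_i,\qquad\mathrm{Tr}\,B_i,\qquad\vartheta_i.$$
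The third uses the independence of $H_1$ and $H_2$, and the fourth uses $\mathbf EUU^\top=I_S$. This proves unbiasedness. By the law of total variance, it remains to bound the variance added at each of the four stages.

*Seeds.* We have $M_{vv}/q_v\le2X$, so $X_U\le2X$ always. If seeds are sampled, the vector $(\mathrm{Tr}\,B_i)_i$ is an average of $s$ independent nonnegative vectors, each of $\ell_1$ norm at most $2X$. This stage therefore adds at most $4X^2/s\le4K^2X^2/m$, summed over $i$. If $|S|\le K$, it adds nothing.

Now condition on steps 1 and 2. After step 2, every edge has $\phi_e\le8X_U/m$. The parameter of Lemma 4.1 satisfies $\beta\le X_U$ and $\beta\le\Lambda KX_U/m$. Applying (2) with $Y=a_e$ gives
$$\mathbf E\|x_e\|^2=\mathbf E\|y_e\|^2\le\phi_e+\beta\tau_e.\tag{8}$$

*Minors.* Write
$$C_i-B_i=U^\top(M_1-M)A_iM_2U+U^\top MA_i(M_2-M)U.$$
Given $H_2$, the first term has mean zero, so the two terms are uncorrelated.

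For the first term, condition on $H_2$ and apply Lemma 4.1 with $Y=A_iM_2U$. Since $A_i\preceq A$, we have $A_iMA_i\preceq A_i$, and hence $\|Y\|_M^2\le\sum_{e\in E_i}\|y_e\|^2$. For the second term take $Y=A_iMU$, for which $\|Y\|_M^2\le\sum_{e\in E_i}\phi_e$. Using (8) and summing over $i$, we obtain
$$\max\Big\{\sum_i\mathbf E\|C_i-B_i\|_F^2,\ \sum_i\mathrm{Var}(\mathrm{Tr}\,C_i)\Big\}\le2\beta X_U+\beta^2n=O\Big(\frac{\Lambda^2K^2}{m}X^2\Big).\tag{9}$$

*Indices.* The indices are independent, so the variance added here is at most the sum of the second moments of the individual terms.

A uniform unit vector $u\in W$ satisfies $\mathbf E\langle x,u\rangle^4\le3\|x\|^4/h^2$. A Gaussian $z\sim\mathcal N(0,R)$ satisfies $\mathbf E\langle x,z\rangle^4\le3\|x\|^4$. By Cauchy–Schwarz, each of the two terms for $e$ has second moment at most $3\|x_e\|^2\|y_e\|^2$, given the minors. By independence and (8), the total over all $i$ is at most
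$$6\sum_e(\phi_e+\beta\tau_e)^2\le12\Big(\frac{8X_U^2}{m}+\beta^2n\Big)=O\Big(\frac{\Lambda^2K^2}{m}X^2\Big).$$

*Probes.* The Gaussian quadratic forms add variance at most $\frac2K\mathbf E\|RC_iR\|_F^2$ for component $i$. Since $R$ is independent of $H_1$ and $H_2$,
$$\mathbf E\|RC_iR\|_F^2\le\mathbf E\|RB_iR\|_F^2+\mathbf E\|C_i-B_i\|_F^2.$$
The last term is covered by (9). The first term vanishes if $|S|\le K$, because then $R=0$. In general we bound it in two ways.

For a single component, $\|RB_iR\|_F\le\mathrm{Tr}\,B_i$. Averaging over the seeds gives $\mathbf E(\mathrm{Tr}\,B_i)^2\le\vartheta_i^2+4K^2X^2/m$. This proves the second bound of the lemma.

For the sum over components, PSD matrices have nonnegative inner products, so $\sum_i\|RB_iR\|_F^2\le\|RBR\|_F^2$. Let $B'=U^\top M_0U$. Lemma 4.1 with $Y=U$ gives
$$\mathbf E\|B'-B\|_F^2\le\beta X_U,\qquad\mathbf E(\mathrm{Tr}\,B')^2\le X_U^2+\beta X_U\le2X_U^2.$$
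We also have $\|\tilde B-B'\|_F\le\eta\,\mathrm{Tr}\,B'$ and $\mathrm{Tr}\tilde B\le2\,\mathrm{Tr}\,B'$. With (7), this yields $\mathbf E\|RBR\|_F^2=O(X_U^2/K+\beta X_U)$. Multiplying by $2/K$ proves the first bound. ∎

We can now state our main theorem.

**Theorem 4.3.** *Let $L=\sum_{i=1}^k\alpha_iL_i$ be positive definite, with $m$ edges in total, and let $\epsilon\in(0,1]$. Under the conventions of Section 2, we can compute to machine accuracy a random vector $\hat\theta$ with $\mathbf E\hat\theta=\theta$ and either of the following guarantees.*

*(a) $\mathbf E\|\hat\theta-\theta\|_2^2\le\epsilon^2d^2$, in time*
$$\tilde O\big(m+\min\{\sqrt m,\,|S|^2\}\,\epsilon^{-2}\big).$$

*(b) Given $p\in[m^{-1/2},1]$, we have $\mathbf E(\hat\theta_i-\theta_i)^2\le\epsilon^2\theta_i^2$ for every $i$ with $\theta_i\ge pd$, in time*
$$\tilde O\big(m+\min\{\sqrt m/p^2,\,(m/p)^{2/3}\}\,\epsilon^{-2}\big).$$

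*In both cases, $\hat\theta_i/\alpha_i-\mu_0f^\top L_if$ is an unbiased estimate of $\partial\mathcal L/\partial\alpha_i$ for every $i$.*

*Proof.* One *pass* runs Algorithm 1 independently at each node of Lemma 3.1 and forms $\sum_j\omega_j\hat\vartheta_i(\sigma_j)$. A pass takes time $\tilde O(m)$. In the ideal process we also add the deterministic correction $\theta_i-\sum_j\omega_j\vartheta_i(\sigma_j)$, so that the mean is exactly $\theta_i$. By Lemmas 3.1 and 4.2, one pass satisfies
$$\sum_i\mathrm{Var}\,\hat\theta_i=\tilde O\Big(\frac1{K^2}+\frac{K^2}m\Big)d^2,\qquad\mathrm{Var}\,\hat\theta_i=\tilde O\Big(\frac{\theta_i^2}K+\frac{K^2d^2}m\Big).$$

For (a), take $K=\min\{|S|,\lceil m^{1/4}\rceil\}$. The term $1/K^2$ is absent when $K=|S|$. So the total variance is $\tilde O(\min\{\sqrt m,|S|^2\}/m)\,d^2$, and averaging independent passes gives the claim.

The first bound in (b) is (a) with accuracy $p\epsilon$. For the second, take $K=\lceil(mp^2)^{1/3}\rceil$. If $\theta_i\ge pd$, then $K^2d^2/m\le8\theta_i^2/K$. Hence $\tilde O(1+\epsilon^{-2}/K)$ passes suffice, and $m/K\le(m/p)^{2/3}$.

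It remains to compare the actual algorithm with the ideal process. The algorithm aborts if a minor is too large. It makes $\tilde O(\delta^{-2})$ calls to randomized subroutines, and each departs from the ideal process with probability at most $\eta$. The omitted correction has $\ell_1$ norm at most $\eta d$.

The algorithm also uses $\tilde M_c$ in step 5. Each inner product in step 6 has magnitude at most $\|a_e\|_{M_c}\|U\|_{M_c}\|z\|$, where $z$ is the probe. By (1), its error is at most $\eta$ times this bound. The squares of the three factors have expectations at most $1$, $2X$ and $O(m)$.

By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the total error from these solves is at most $\eta\cdot\mathrm{poly}(m\ell/\delta)\sum_j\omega_jX(\sigma_j)$. For a large enough constant $C$ in $\eta=e^{-C\ell}$, the output is therefore within $\delta d$ of $\hat\theta$ with probability at least $1-\delta$. ∎

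To obtain a high-probability bound as in [1], take the coordinatewise median of $O(\ell)$ runs of (b) at accuracy $\epsilon/4$. By Chebyshev's inequality and a Chernoff bound, it is within $\epsilon\theta_i$ of $\theta_i$ for all components of share at least $p$ simultaneously. We do not claim that the median is unbiased.

## 5 Components with Small Share

Theorem 4.3 does not give relative error for components of arbitrarily small share. We now show that this cannot be expected at a comparable running time.

The $k$-Cycle Hypothesis (see [18]) asserts that for every $c>0$ there is a constant $h$ such that directed $h$-cycles in graphs with $N$ edges cannot be detected in time $O(N^{2-c})$ on a word RAM. We assume it for randomized algorithms.

**Theorem 5.1.** *Assume the $k$-Cycle Hypothesis, and fix constants $c\in(0,1]$ and $C>0$. No word-RAM algorithm running in time $\tilde O(m+m^{1-c}(k/\epsilon)^C)$ estimates all $t_i$ to relative error $\epsilon$, with probability $2/3$, on every instance of Section 2 whose weights are rationals with $O(\log m)$ bits.*

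*Proof.* Suppose that such an algorithm exists, and amplify its success probability by taking medians. We use it to count paths exactly.

*Layers.* Take a digraph with $N$ edges. Color its vertices randomly with $h$ colors [19], and keep only the arcs from color $j$ to color $j+1$ modulo $h$. Split color $0$ into two copies. This gives layers $V_0,\dots,V_h$.

A fixed $h$-cycle survives with probability at least $h^{-h}$. Conversely, a path from a vertex of $V_0$ to its copy in $V_h$ gives an $h$-cycle.

Divide $V_0$ into $O(N/r)$ batches of size at most $r$, where $r$ is chosen below. Fix a batch $S$ and delete the rest of $V_0$. For each $v\in V_h$ that is a copy of a vertex in $S$, let $c_v\in\{0,\dots,N^h\}^S$ count the paths to $v$ from each vertex of $S$. It suffices to compute these vectors.

*The instance.* Let $S$ be the seed set, let $b=N^2$, and let $\zeta>0$ be small. Join each seed to the ground with weight $1$. Turn each arc entering $V_j$ into an undirected edge of weight $\zeta^j$. For each vertex of $V_j$ with $j\ge1$, add a ground edge so that it and the incoming arcs have total weight $b\zeta^j$. Call these the *backward* edges of the vertex.

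A *query* is a pair $(v,y)$ with $y\in\mathbb Z_{\ge0}^S$ and $\|y\|_1\le b^h$. For each query, add a vertex $u$. Its backward edges have weight $\zeta y_x/b^h$ to each seed $x$, together with a ground edge that brings their total to $\zeta$.

Each query also gets its own component, consisting of the unit edge $uv$, with $\alpha_i=\zeta^{h+1}$. All the other edges form one further component.

*Reading a query.* Let $\Phi_{vx}$ be the probability that a random walk from $v$ first meets $S\cup\{0\}$ at $x$. Let $Q$ be the Schur complement of $L$ onto $S$. Block inversion gives
$$L^{-1}-L_S^{-1}=\Phi\big(Q^{-1}-(Q+I)^{-1}\big)\Phi^\top.$$
We have $I\preceq Q\preceq\Pi_SL\Pi_S^\top\preceq(1+m\zeta)I$. So the middle matrix is within $O(m\zeta)$ of $I/2$ in operator norm.

At each step, the walk takes a backward edge except with probability at most $m\zeta$. Hence the rows of $\Phi$ at $v$ and $u$ are within $O(hm\zeta)$, in $\ell_1$ norm, of $c_v/b^h$ and $y/b^h$ respectively. The trace term of the query therefore satisfies
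$$2b^{2h}t_i=\|c_v-y\|_2^2\pm O(hm\zeta b^{2h}).$$
Set $\epsilon=1/(24r)$, and choose $\zeta=N^{-O(h)}$ so that this additive error is at most $\epsilon$.

*Recovering the counts.* Suppose that we know $y\in\{0,\dots,N^h\}^S$ with $\|c_v-y\|_\infty\le\Delta$, where $1\le\Delta\le N^h$ is an integer. Query $y$, and query $y+\Delta\mathbf 1_x$ for every $x\in S$. These vectors have $\ell_1$ norm at most $(r+1)N^h\le b^h$.

Each squared distance is at most $4r\Delta^2$, so we learn it to within $6\epsilon r\Delta^2$. The identity
$$\|c_v-y\|_2^2-\|c_v-y-\Delta\mathbf 1_x\|_2^2=2\Delta(c_v-y)_x-\Delta^2$$
then determines each coordinate of $c_v$ to within $\Delta/4$.

Rounding to the nearest integer in $[0,N^h]$ at most doubles the error. We can thus replace $\Delta$ by $\lfloor\Delta/2\rfloor$. Starting from $y=0$ and $\Delta=N^h$, we recover $c_v$ in $O(h\log N)$ steps.

*Running time.* One call handles a step for all $v$ in the batch, with $k=O(r^2)$ and $m=O(N+r^3)$. Take $r=\lceil N^{c'}\rceil$, where $c'=\min\{1/3,\,c/(3C)\}$. Each call then takes time $\tilde O(N)$, and all the batches together take time $\tilde O(N^{2-c'})$. Since $c'$ does not depend on $h$, this contradicts the hypothesis. ∎
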